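# Counting Triangles using Vertex Sampling through Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The triangles of a graph $G$ can be counted approximately using only products of its adjacency matrix $A$ with vectors. The cost depends on the eigenvalue triangle sparsity $\rho(G)=\sum_i|\lambda_i|^3/\mathrm{trace}(A^3)$. Given a bound $\rho(G)\le R$, relative error $\epsilon$ and constant failure probability, Avron's algorithm uses $O(R^2/\epsilon^2)$ products and Hutch++ uses $O(R/\epsilon)$. We present an algorithm that uses
$$\min\left\{(R/\epsilon^2)^{3/5},\ (R/\epsilon)^{6/7}\right\}\cdot\mathrm{polylog}\,|V|$$
products. It applies to unweighted graphs, where it multiplies only by 0/1 vectors, and to graphs with real edge weights in $[1,2]$. For this weighted class and $R\ge2$ we prove a lower bound that matches up to logarithmic factors, even for adaptively chosen real vectors. For unweighted graphs and 0/1 vectors we prove weaker polynomial lower bounds.

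**Categories and Subject Descriptors:** F.2.1 [Numerical Algorithms and Problems]; G.2.2 [Graph Theory]

**General Terms:** Algorithms, Theory

**Keywords:** Triangles, Trace estimation, Query complexity

## 1. INTRODUCTION

The number of triangles is a basic statistic of a network, and the usual measures of clustering are derived from it. On a large graph, one of the most convenient operations is to multiply the adjacency matrix by a vector. This takes one sweep over the edges, in any order, and is easy to distribute. It is therefore natural to ask how many such products are needed to count triangles.

Avron [3] applied Monte-Carlo trace estimation to the identity $\triangle(G)=\mathrm{trace}(A^3)/6$. His analysis shows that $O(R^2\epsilon^{-2}\log(1/\delta))$ products give an $(\epsilon,\delta)$-approximation whenever $\rho(G)\le R$. His main theorem states this for $R=C\log|V|$. The Hutch++ estimator [15] lowers the cost to $O(R/\epsilon)$ for constant $\delta$, which is the best bound in terms of $R$ and $\epsilon$ that we know of. Both methods treat $A^3$ as an arbitrary symmetric matrix.

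In this paper we present PROBETRIANGLE, which exploits the fact that $A$ describes a graph. About $k$ products reveal all the edges at a set of vertices, however large the set is, provided that no vertex has more than $k$ neighbors in it. We combine such vertex samples with rough triangle counts for every vertex, which cancel most of the sampling error. There are two variants. The better of the two uses $\tilde O(\kappa\log(1/\delta))$ products, where
$$\kappa=\kappa(R,\epsilon)=\min\left\{(R/\epsilon^2)^{3/5},\ (R/\epsilon)^{6/7}\right\}.$$
The first term is the smaller one when $\epsilon>R^{-3/4}$. For fixed $\epsilon$, the exponent of $R$ thus falls from 2 in [3] and 1 in [15] to $3/5$. For fixed $R$, the exponent of $1/\epsilon$ falls to $6/7$.

The algorithm also accepts edge weights in $[1,2]$. For that class of graphs and $R\ge 2$ we show that $\Omega(\kappa/\log^2\kappa)$ products are necessary, so both terms of $\kappa$ are optimal up to logarithmic factors. For unweighted graphs our lower bounds do not match.

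The results are asymptotic. The logarithmic factors are large, and we improve on Hutch++ only when $R/\epsilon$ exceeds a fixed power of $\log(|V|/\delta)$. We also do not retain the $O(|V|)$ memory bound of [3].

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $G=(V,E)$ | Undirected graph without loops, $V=\{1,\dots,n\}$ |
| $\Gamma(u)$ | Neighbors of $u$ |
| $A_{PQ}$ | Submatrix of $A$ with rows $P$ and columns $Q$ |
| $\Vert M\Vert$, $\Vert M\Vert_F$ | Spectral and Frobenius norms |
| $\Vert M\Vert_{(p)}$ | Schatten norm (the $\ell_p$ norm of the singular values) |
| $\sigma$ | $\Vert A\Vert_{(3)}^3=\sum_i\vert\lambda_i\vert^3$, where the $\lambda_i$ are the eigenvalues of $A$ |
| $M\circ B$, $\langle M,B\rangle$ | Entrywise product, and the sum of its entries |
| $\tilde O(\cdot)$ | Hides a fixed power of $\log n$ |

## 2. RELATED WORK

### 2.1 Triangle counting algorithms

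With random access to adjacency lists, triangles can be listed [7], estimated by sampling paths of length two, called wedges [19], or estimated in sublinear time [2, 9]. That access model is different from ours, and we do not claim to be faster than these methods. Their queries can be simulated by products [18], which gives a bound of $\tilde O(\epsilon^{-2}|E|^{3/2}/\triangle(G))$. Since $\sigma\le(2|E|)^{3/2}$, this bound is at least of order $\rho(G)/\epsilon^2$.

Klusowski and Wu [14] estimate subgraph counts from the neighborhoods of random vertices, with errors expressed through the maximum degree. They show that giving negative weight to edges with two sampled endpoints removes correlations, and that this helps only at high sampling rates. We use their estimator and this tradeoff in Lemma 7.

### 2.2 Spectral and algebraic counting

Tsourakakis [21] approximates $\sum_i\lambda_i^3$ by its leading terms, an approach whose accuracy relies on spectral decay. Becker et al. [4] reconstruct sparse graphs from power sums of neighbor identifiers. This is how we read a vertex sample. Sun et al. [20] use communication complexity to show that detecting a triangle takes $\Omega(n/\log n)$ products of bounded precision. Section 6 uses their simulation on a different family of graphs.

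### 2.3 Numerical trace estimation

Hutch++ computes the trace of a low-rank approximation exactly and applies Monte-Carlo estimation to the remainder.

**LEMMA 1** ([15, Theorem 5]). *For a square matrix $M$, Hutch++ uses $O(\epsilon^{-1}\sqrt{\log(1/\delta)}+\log(1/\delta))$ products and estimates $\mathrm{trace}(M)$ to within $\epsilon\|M\|_{(1)}$ with probability at least $1-\delta$.*

Taking $M=A^3$ and accuracy $\epsilon/R$ gives the bound quoted in the introduction. Later estimators [10, 16] are more efficient in practice and have the same worst-case rate. Ghosh et al. [11] recently adapted the method of [3] to partially observed products. Our second variant borrows the deflation step of Hutch++, which rests on the following fact.

**LEMMA 2** ([8]; see also the proof of Theorem 1 in [15]). *There is a constant $C$ with the following property. Let $M_k$ be a best rank-$k$ approximation of a matrix $M$. Let $S$ have $Ck$ columns of independent random signs, and let $\Pi$ be the orthogonal projector onto the range of $MS$. Then $\|M-\Pi M\|_F\le2\|M-M_k\|_F$ with probability at least $0.99$.*

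## 3. ALGORITHM

This section presents the first variant, PROBETRIANGLE$_W$, whose subscript refers to wedge sampling.

**DEFINITION 1.** A graph is *$[1,2]$-weighted* if all nonzero entries of $A$ lie in $[1,2]$. This includes unweighted graphs. We put $\triangle(G)=\mathrm{trace}(A^3)/6$ and, following [3], $\rho(G)=\sigma/(6\triangle(G))$, with $\rho(G)=\infty$ if there are no triangles. An *$(\epsilon,\delta)$-approximation* is an estimate that is within $\epsilon\triangle(G)$ of $\triangle(G)$ with probability at least $1-\delta$.

**DEFINITION 2.** An *$\alpha$-sample* of a set $X$ is a family of independent variables $(\xi_u)_{u\in X}$, each equal to $1+\alpha$ with probability $1/(1+\alpha)$ and to $0$ otherwise. Thus $\mathrm E\,\xi_u=1$ and $\mathrm{Var}\,\xi_u=\alpha$.

Algorithm 1 splits the vertices into $O(\log n)$ classes, with known bounds $D_{PQ}$ on the degree from class $P$ into class $Q$. It then treats each triple of classes separately. We call one execution of lines 3–7 a *trial*. A trial that would use more than 100 times the bound on its expected number of products is stopped and returns 0.

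---

**Algorithm 1** PROBETRIANGLE$_W$ (parameters: an integer $k\ge1$, and $\delta$)

1. Partition $V$ into classes (Lemma 4).
2. For each ordered triple of classes, name them $X,Y,Z$ so that $Z$ has the smallest index, and do $\Theta(\log(n/\delta))$ times:
3. &emsp;Compute estimates $\tilde r,\tilde c$ of the row and column sums of $(A_{XZ}A_{ZY})\circ A_{XY}$ (Lemma 6).
4. &emsp;Set $\alpha=D_{ZX}/k$ and $\beta=D_{ZY}/k$. Draw an $\alpha$-sample $\xi$ of $X$ and a $\beta$-sample $\zeta$ of $Y$. Let $X',Y'$ be their supports.
5. &emsp;Read $A_{ZX'}$ and $A_{ZY'}$ (Lemma 3), and form $M'=A_{X'Z}A_{ZY'}$.
6. &emsp;Compute an estimate $z$ of $\langle M',A_{X'Y'}\rangle$ (Lemma 7).
7. &emsp;$\hat t\leftarrow(1+\alpha)(1+\beta)z-\sum_{u\in X}(\xi_u-1)\tilde r_u-\sum_{v\in Y}(\zeta_v-1)\tilde c_v$.
8. Take the median of the values $\hat t$ for each triple. Return one sixth of the sum of the medians.

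---

**THEOREM 1.** *Let $R\ge1$ and $0<\epsilon,\delta\le1/2$. For a suitable $k=\tilde O((R/\epsilon^2)^{3/5})$, PROBETRIANGLE$_W$ returns an $(\epsilon,\delta)$-approximation on every $[1,2]$-weighted graph with $\rho(G)\le R$. It accesses the graph only through*
$$q=\tilde O\left((R/\epsilon^2)^{3/5}\log(1/\delta)\right)$$
*products with $A$. On unweighted graphs all the vectors can be taken from $\{0,1\}^n$, and the expected total number of arithmetic operations is $\tilde O(q(|E|+n))$.*

The statement about 0/1 vectors is important. With no limit on precision, a single product with $(2^v)_{v\in V}$ would reveal an unweighted graph.

The analysis consists of five lemmas, after which we prove the theorem. The first lemma is the standard sparse recovery step, as in [4].

**LEMMA 3.** *Let $P,U\subseteq V$ and $s=\max_{u\in P}|\Gamma(u)\cap U|$.*

*(a) The matrix $A_{PU}$ can be read exactly with $O(1+s)$ products, without prior knowledge of $s$.*

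*(b) If $U$ is random and $\mathrm E\,2^{|\Gamma(u)\cap U|}\le e^a$ for all $u\in P$, then $\mathrm E\,s\le\log_2n+2a$. The hypothesis holds if vertices enter $U$ independently and $\mathrm E|\Gamma(u)\cap U|\le a$ for all $u\in P$.*

PROOF. (a) Suppose that $G$ is unweighted. The product $A\mathbf 1_U$ gives all the numbers $|\Gamma(u)\cap U|$. Take a prime $p$ with $n<p\le2n$. For $j=1,\dots,s$, multiply by the vector that equals $v^j\bmod p$ at $v\in U$ and vanishes elsewhere. This gives the first $s$ power sums of each set $\Gamma(u)\cap U$ modulo $p$. Newton's identities then give the polynomial over $\mathbb F_p$ whose roots form this set.

With weights, $A\mathbf 1_U$ gives an integer $s'$ with $s\le s'\le2s$. We multiply by the vectors $(v^j\mathbf 1_U(v))_v$ for $0\le j<2s'$. Vandermonde matrices are nonsingular, so the answers determine every row with at most $s'$ nonzeros. Prony's method recovers these rows.

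(b) By Jensen's inequality, $2^{\mathrm Es}\le\mathrm E\,2^s\le ne^a$. For independent inclusion with probabilities $p_v$ we have $\mathrm E\,2^{|\Gamma(u)\cap U|}=\prod_{v\in\Gamma(u)}(1+p_v)\le e^a$. □

The maximum degree can be much larger than $\|A\|$. To obtain degree bounds that reflect the spectrum, we group vertices by the entries of a test vector, as in Schur's test.

**LEMMA 4.** *With $\lceil\log_2n\rceil$ products we can compute a number $\Lambda\le3\sigma^{1/3}$ and a partition of $V$ into $O(\log n)$ classes $V_0,V_1,\dots$ with the following property. For $P=V_i$ and $Q=V_j$, every row sum of $A_{PQ}$ is at most $D_{PQ}:=\Lambda2^{i-j}$.*

PROOF. We may assume that $A\neq0$. Let $\ell=\lceil\log_2n\rceil$ and $\mu=\|A^\ell\mathbf 1\|_\infty^{1/\ell}$. The largest row sum of a nonnegative matrix bounds its spectral radius, so
$$\|A\|\le\mu\le n^{1/(2\ell)}\|A\|\le\sqrt2\,\sigma^{1/3}.$$
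Put $x=\sum_{j=0}^{\ell-1}\mu^{-j}A^j\mathbf 1$. Then $1\le x_v\le\ell\sqrt n$ for all $v$, and entrywise
$$Ax=\mu\left(x-\mathbf 1+\mu^{-\ell}A^\ell\mathbf 1\right)\le\mu x.$$
Let $V_i=\{v:2^i\le x_v<2^{i+1}\}$ and $\Lambda=2\mu$. For $u\in V_i$ we get $2^j\sum_{v\in V_j}A_{uv}\le(Ax)_u\le\Lambda2^i$. □

Weights are at least 1, so $D_{PQ}$ also bounds the number of neighbors in $Q$ of a vertex of $P$.

**NOTATION 1.** For a triple of classes $X,Y,Z$, let
$$B=A_{XY},\qquad M=A_{XZ}A_{ZY},\qquad t=\langle M,B\rangle.$$

The numbers $t$ are nonnegative, and their sum over all ordered triples is $6\triangle(G)$. Permuting a triple does not change $t$, which justifies the renaming in line 2. The classes may coincide, in which case we still sample independently for each of the three roles.

If one of the six bounds $D_{XY},D_{YX},\dots$ is below 1, then the corresponding block vanishes and $t=0$. We skip such triples, and from now on assume that all six bounds are at least 1.

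By the definition of the bounds, and since $Z$ has the smallest index,
$$D_{PQ}D_{QP}=\Lambda^2,\qquad D_{PQ}D_{QS}=\Lambda D_{PS},\tag{1}$$
$$D_{ZX}\le\min\{\Lambda,D_{YX}\},\qquad D_{ZY}\le\min\{\Lambda,D_{XY}\}.\tag{2}$$
Hölder's inequality for Schatten norms gives
$$\|M\|_{(3/2)}\le\|A_{XZ}\|_{(3)}\|A_{ZY}\|_{(3)}\le\sigma^{2/3}.\tag{3}$$

The next lemma explains the correction in line 7. It is an instance of Hoeffding's decomposition [12].

**LEMMA 5.** *Let $H$ be a real $X\times Y$ matrix with row sums $r$, column sums $c$ and total sum $h$. Let $\xi$ be an $\alpha$-sample of $X$ and $\zeta$ a $\beta$-sample of $Y$. Suppose that $\xi$, $\zeta$ and a pair of random vectors $(\tilde r,\tilde c)$ are independent. Then*
$$\Phi=\sum_{u,v}H_{uv}\xi_u\zeta_v-\sum_u(\xi_u-1)\tilde r_u-\sum_v(\zeta_v-1)\tilde c_v$$
*satisfies*
$$\mathrm E(\Phi-h)^2=\alpha\beta\|H\|_F^2+\alpha\,\mathrm E\|r-\tilde r\|^2+\beta\,\mathrm E\|c-\tilde c\|^2.$$

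PROOF. We have
$$\Phi-h=\sum_{u,v}H_{uv}(\xi_u-1)(\zeta_v-1)+\sum_u(\xi_u-1)(r_u-\tilde r_u)+\sum_v(\zeta_v-1)(c_v-\tilde c_v).$$
Given $(\tilde r,\tilde c)$, all the terms have mean zero and are pairwise uncorrelated. □

To obtain $\tilde r$ and $\tilde c$, we sample wedges at all vertices simultaneously.

**LEMMA 6.** *Let $r,c$ be the row and column sums of $H=M\circ B$. With $O(k\log n)$ products in expectation we can compute $\tilde r,\tilde c$ such that*
$$\mathrm E\|r-\tilde r\|^2\le12\Lambda D_{XZ}\,t/k,\qquad\mathrm E\|c-\tilde c\|^2\le12\Lambda D_{YZ}\,t/k.$$

PROOF. Our assumptions are symmetric in $X$ and $Y$, so it is enough to treat $r$. We average $k$ independent rounds of the following procedure.

Put each $v\in Y$ in a set $U$ with probability $1/D_{XY}$, and read $A_{XU}$ and $A_{ZU}$. Keep each edge $(v,w)\in U\times Z$ with probability $1/D_{YZ}$. All these choices are independent. Let $U'\subseteq Z$ consist of the endpoints $w$ of the kept edges, and read $A_{XU'}$. For every $u\in X$ we can now evaluate
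$$D_{XY}D_{YZ}\sum_{(v,w)\text{ kept}}A_{uv}A_{vw}A_{wu},$$
whose mean is $r_u$.

The contributions of different $v$ to this estimate are independent. For fixed $u$ and $v$, the numbers $a_w=A_{uv}A_{vw}A_{wu}$ are at most 8, and their sum is
$$H_{uv}\le4D_{YZ}.\tag{4}$$
Hence the contribution of $v$ has second moment at most
$$D_{XY}\Big(H_{uv}^2+D_{YZ}\sum_wa_w^2\Big)\le12D_{XY}D_{YZ}H_{uv}=12\Lambda D_{XZ}H_{uv}.$$
Summing over $u$ and $v$, and dividing by $k$, gives the error bound.

It remains to bound the cost of a round. By (2), each vertex of $X$ or $Z$ has at most one neighbor in $U$ in expectation. By Lemma 3, the first two reads cost $O(\log n)$ products in expectation.

For the third read, fix $u\in X$. Let $K_v$ be the number of kept edges $(v,w)$ with $w\in\Gamma(u)$. The $K_v$ are independent, and $|\Gamma(u)\cap U'|\le\sum_{v\in Y}K_v$. With $m_v=|\Gamma(u)\cap\Gamma(v)\cap Z|/D_{YZ}\le1$ we have
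$$\mathrm E\,2^{K_v}\le1+(e^{m_v}-1)/D_{XY}\le\exp(2m_v/D_{XY}).$$
Counting walks from $u$ through $Z$ to $Y$ gives
$$\sum_vm_v\le D_{XZ}D_{ZY}/D_{YZ}=\Lambda D_{XY}/D_{YZ}\le D_{XY},$$
because $D_{YZ}\ge\Lambda$ by (1) and (2). Thus $\mathrm E\,2^{|\Gamma(u)\cap U'|}\le e^2$, and Lemma 3 applies again. □

The last lemma is the source of the exponent $3/5$. It estimates the inner product of a known matrix with an unknown block of $A$, with variance proportional to the inner product itself.

**LEMMA 7.** *Let $B'=A_{PQ}$ for some $P,Q\subseteq V$, and let $d_1$ and $d_2$ be its largest row sum and largest column sum. Let $M'$ be an explicitly given $P\times Q$ matrix with entries in $\{0\}\cup[1,4n]$. With $\tilde O(k)$ products in expectation we can compute an unbiased estimate of $\langle M',B'\rangle$ whose variance is*
$$\tilde O\left(\langle M',B'\rangle\,\|M'\|_{(3/2)}\sqrt{d_1d_2}\;k^{-5/3}\right).$$

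PROOF. Two products give $d_1$ and $d_2$. We may assume that $B'\neq0$.

*Partition.* We split the support of $M'$ into nearly regular pieces. For a power of two $\theta$, let $\mathcal E$ be the set of positions with entries in $(\theta/2,\theta]$. Group the nonempty rows of $\mathcal E$ by their number of positions, rounded up to a power of two, and do the same for the columns. There are at most $J=1+\lceil\log_2n\rceil$ groups on each side. So some row group and column group, with rounded values $f$ and $g$, meet in a set $F\subseteq\mathcal E$ with $|F|\ge|\mathcal E|/J^2$.

The set $F$ has at most $f$ positions in each row and at most $g$ in each column. If it occupies $n_1$ rows and $n_2$ columns, then $n_1f$ and $n_2g$ are at most $2|\mathcal E|$. Therefore
$$n_1f\le2J^2|F|,\qquad n_2g\le2J^2|F|.\tag{5}$$
Remove $F$ from $\mathcal E$, regroup, and repeat. Over all $\theta$ this produces $O(\log^4n)$ pieces. We estimate their contributions independently.

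*Three estimators.* Fix a piece $F$, and identify it with its 0/1 matrix. Let $H=F\circ M'\circ B'$. Its entries lie in $[0,2\theta]$, and we write $h$ for their sum. Draw an $a$-sample $\xi$ of the $n_1$ rows and an independent $b$-sample $\zeta$ of the $n_2$ columns, where
$$a=\min\{d_2,n_1\}/k,\qquad b=\min\{d_1,n_2\}/k.$$
In expectation, each column of $B'$ has at most $k$ nonzeros in the sampled rows, and each row has at most $k$ nonzeros in the sampled columns. By Lemma 3 we can read all the sampled rows and columns with $O(k+\log n)$ products in expectation. We can then evaluate
$$\sum H_{uv}\xi_u,\qquad\sum H_{uv}\zeta_v,\qquad\sum H_{uv}(\xi_u+\zeta_v-\xi_u\zeta_v).$$
All three have mean $h$. The third is a weighted form of the estimator of [14], and it equals $h-\sum H_{uv}(\xi_u-1)(\zeta_v-1)$.

Row sums of $H$ are at most $2\theta f$, and column sums are at most $2\theta g$. So the three variances are at most $2\theta h$ times $af$, $bg$ and $ab$, respectively. We use the estimator for which this known factor is smallest. Since $k^2ab\le\min\{d_1d_2,n_1n_2\}$,
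$$\min\{af,bg,ab\}\le(af)^{1/6}(bg)^{1/6}(ab)^{2/3}\le\frac{(fg)^{1/6}(d_1d_2)^{1/2}(n_1n_2)^{1/3}}{k^{5/3}}.\tag{6}$$

*Bounding $\theta$.* We have $\|F\|\le\sqrt{fg}$, so $\|F\|_{(3)}^3\le\|F\|\,\|F\|_F^2\le\sqrt{fg}\,|F|$. By Hölder's inequality,
$$\theta|F|/2\le\langle M',F\rangle\le\|M'\|_{(3/2)}(fg)^{1/6}|F|^{1/3}.$$
Combining this with (6), the variance for the piece is at most
$$4h\,\|M'\|_{(3/2)}\sqrt{d_1d_2}\;k^{-5/3}\left(\frac{n_1f\cdot n_2g}{|F|^2}\right)^{1/3}.$$
By (5), the last factor is $O(J^{4/3})$. The values $h$ of the pieces add up to $\langle M',B'\rangle$, which completes the proof. □

PROOF (of Theorem 1). Consider one trial. In line 5, each vertex of $Z$ has in expectation at most $k$ neighbors in $X'$ and at most $k$ in $Y'$. By Lemmas 3, 6 and 7, the trial uses $\tilde O(k)$ products in expectation. It is stopped with probability at most $0.01$. We now analyze it as if it were never stopped.

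Let $\psi=(1+\alpha)(1+\beta)$ and $B'=A_{X'Y'}$, and let $\Phi$ be as in Lemma 5 for $H=M\circ B$. Then
$$\hat t-t=(\Phi-t)+\psi\left(z-\langle M',B'\rangle\right).$$
By (4), $\|H\|_F^2\le4D_{YZ}t$. Lemmas 5 and 6, together with (1) and (2), give
$$\mathrm E(\Phi-t)^2\le\frac{4D_{ZX}D_{ZY}D_{YZ}+24\Lambda^3}{k^2}\,t\le\frac{28\Lambda^3t}{k^2}=O(\sigma t/k^2).\tag{7}$$

For the second error term we bound the quantities that appear in Lemma 7. First, $\mathrm E\,\psi\langle M',B'\rangle=t$.

Second, $\sqrt\psi M'$ has the same nonzero singular values as $\mathrm{diag}(\xi)^{1/2}M\,\mathrm{diag}(\zeta)^{1/2}$. The function $K\mapsto\mathrm{trace}(K^{3/4})$ is concave on positive semidefinite matrices, so
$$\mathrm E\|\mathrm{diag}(\xi)^{1/2}M\|_{(3/2)}^{3/2}=\mathrm E\,\mathrm{trace}\left((M^T\mathrm{diag}(\xi)M)^{3/4}\right)\le\|M\|_{(3/2)}^{3/2}.$$
Applying the same argument to the columns and using (3), we get $\mathrm E\|\sqrt\psi M'\|_{(3/2)}^{3/2}\le\sigma$.

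Third, a vertex of $X$ has in expectation at most $D_{XY}/(1+\beta)$ neighbors in $Y'$. This bound is at least $1/2$, because $1\le D_{XY}$ and $\beta\le D_{XY}$. Lemma 3(b) therefore gives $\mathrm E\,d_1=O(\log n)D_{XY}/(1+\beta)$. In the same way, $\mathrm E\,d_2=O(\log n)D_{YX}/(1+\alpha)$.

By Markov's inequality, with probability at least $0.96$ we have
$$\langle M',B'\rangle=O(t/\psi),\qquad\|M'\|_{(3/2)}=O(\sigma^{2/3}/\sqrt\psi),\qquad\sqrt{d_1d_2}=\tilde O(\Lambda/\sqrt\psi).$$
For such samples the powers of $\psi$ cancel in Lemma 7, and $\psi z$ has conditional variance $\tilde O(\sigma tk^{-5/3})$. Apply Chebyshev's inequality to this bound and to (7), each with failure probability $0.01$. Allowing also for stopping, a trial satisfies
$$|\hat t-t|=\tilde O\left(\sqrt{\sigma t}\;k^{-5/6}\right)$$
with probability at least $0.9$.

By a Chernoff bound, all $O(\log^3n)$ medians satisfy the same estimate with probability at least $1-\delta$. Since $t\le6\triangle(G)$ and $\sigma\le6R\triangle(G)$, the relative error of the output is then $\tilde O(\sqrt R\,k^{-5/6})$. This is at most $\epsilon$ for a suitable $k=\tilde O((R/\epsilon^2)^{3/5})$. The total number of products is $\tilde O(k\log(1/\delta))$.

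Finally, let $G$ be unweighted. Every vector that we multiply by $A$ has integer entries of $O(\log^2n)$ bits. Splitting by sign and by binary digit replaces it by $O(\log^2n)$ vectors from $\{0,1\}^n$.

In Lemma 3, a row with $d\le s$ nonzeros is decoded in $\tilde O(d^2)$ expected operations by randomized root finding [17]. So a read costs $\tilde O((1+s)(|E|+n))$ operations. If each vertex of $Z$ has at most $s$ neighbors in $X'$, then $M'$ has $O(s|E|)$ nonzeros, and forming and partitioning it takes $\tilde O(s|E|)$ operations. We charge these to the products used to read $A_{ZX'}$. All other steps take $\tilde O(|E|+n)$ operations per product. □

## 4. USING DEFLATION

When $\epsilon<R^{-3/4}$, a second variant does better. It first removes a low-rank part of $M$, whose contribution is computed exactly. The remainder $W$ has entries of both signs, so Lemmas 6 and 7 no longer apply. However, its Frobenius norm is small, and this is enough for Lemma 5. For the row and column sums we use the diagonal estimator of Bekas, Kokiopoulou and Saad [5].

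---

**Algorithm 2** PROBETRIANGLE$_D$. Run Algorithm 1 with the following trial in place of lines 3–7.

1. Draw $S$ as in Lemma 2. Compute $K=MS$, $M^TK$ and $B^TK$. Let $L=K(K^TK)^+K^TM$ and $W=M-L$.
2. Let $\tilde r$ be the average of $(Wg)\circ(Bg)$ over $k$ independent random sign vectors $g$. Compute $\tilde c$ in the same way from $W^T$ and $B^T$.
3. Set $\alpha=D_{YX}/k$ and $\beta=D_{XY}/k$. Draw an $\alpha$-sample of $X$ and a $\beta$-sample of $Y$. Let $X',Y'$ be their supports.
4. Read $A_{YX'}$, $A_{ZX'}$ and $A_{ZY'}$.
5. $\hat t\leftarrow\langle L,B\rangle+\Phi$, where $\Phi$ is the estimator of Lemma 5 for $H=W\circ B$.

---

**THEOREM 2.** *Let $R\ge1$ and $0<\epsilon,\delta\le1/2$. For a suitable $k=\tilde O((R/\epsilon)^{6/7})$, PROBETRIANGLE$_D$ returns an $(\epsilon,\delta)$-approximation on every $[1,2]$-weighted graph with $\rho(G)\le R$, using*
$$\tilde O\left((R/\epsilon)^{6/7}\log(1/\delta)\right)$$
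*products with $A$. On unweighted graphs all the vectors can be taken from $\{0,1\}^n$.*

PROOF. A product with $M$ or $M^T$ costs two products with $A$. So lines 1 and 2 use $O(k)$ products, and line 1 determines both $L$ and $\langle L,B\rangle$. By (2) and Lemma 3, line 4 uses $O(k+\log n)$ products in expectation. It determines $B$ and $M$, and hence $H$, on $X'\times Y'$. Thus $\Phi$ can be evaluated.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $M$. By (3), $\sum_is_i^{3/2}\le\sigma$, so $s_k^{1/2}\le(\sigma/k)^{1/3}$. Since $L=\Pi M$, Lemma 2 shows that with probability at least $0.99$,
$$\|W\|_F^2\le4\sum_{i>k}s_i^2\le4s_k^{1/2}\sigma\le4\sigma^{4/3}k^{-1/3}.$$
Fix an $S$ for which this holds.

For vectors $w,b$ and a random sign vector $g$, the variable $(w^Tg)(b^Tg)$ has mean $w^Tb$ and variance
$$\sum_{i<j}(w_ib_j+w_jb_i)^2\le2\|w\|^2\|b\|^2.$$
The rows of $B$ have squared norm at most $2D_{XY}$, and its columns have squared norm at most $2D_{YX}$. Hence the row and column sums $r,c$ of $H$ satisfy
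$$\mathrm E\|r-\tilde r\|^2\le4D_{XY}\|W\|_F^2/k,\qquad\mathrm E\|c-\tilde c\|^2\le4D_{YX}\|W\|_F^2/k.$$
Also $\|H\|_F^2\le4\|W\|_F^2$. By Lemma 5 and (1),
$$\mathrm E(\hat t-t)^2\le12\Lambda^2\|W\|_F^2/k^2=O(\sigma^2k^{-7/3}).$$

So a trial has error $O(\sigma k^{-7/6})$ with probability at least $0.9$, allowing for stopping. Taking medians and summing, we obtain relative error $\tilde O(Rk^{-7/6})$ with probability at least $1-\delta$. This gives the stated value of $k$. On unweighted graphs all the vectors multiplied by $A$ again have integer entries of $O(\log^2n)$ bits, and we split them as before. □

## 5. A MATCHING LOWER BOUND

We now show that the two variants together are optimal, up to logarithmic factors, on $[1,2]$-weighted graphs.

**THEOREM 3.** *Let $R\ge2$ and $0<\epsilon\le1/2$. Suppose that $\kappa=\kappa(R,\epsilon)$ exceeds a sufficiently large absolute constant, and let $n\ge\kappa^3$. Any randomized algorithm that returns an $(\epsilon,1/3)$-approximation on all $[1,2]$-weighted graphs with $n$ vertices and $\rho(G)\le R$ needs $\Omega(\kappa/\log^2\kappa)$ products in the worst case. This holds for adaptively chosen real vectors and exact answers.*

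In the hard graphs, the triangle count is determined by the diagonal of a block whose other entries are noisy. The diagonal itself carries no noise, so products can reveal some of its entries exactly. The next lemma shows that products nevertheless do little more than read individual diagonal entries.

**LEMMA 8.** *Let $0<\gamma\le1\le\nu$ and $\eta=\nu^2\gamma^{-2}(1+\ln N)$. Let $B=\mathrm{diag}(b)+\gamma\Xi$, where $b\in\{0,1\}^N$, and $\Xi$ has zero diagonal and independent standard normal entries elsewhere. Consider an algorithm that makes at most $q$ products with $B$ and at most $q$ with $B^T$. There is a randomized procedure that, for every $b$, has the same output distribution and reads at most $16q\eta+N/(2\nu)$ bits of $b$ in expectation.*

PROOF. Fix the random choices of the algorithm. Split its products into scalar measurements $\langle C_\tau,B\rangle$, $\tau=1,2,\dots$, and let $\mathcal W_\tau=\mathrm{span}(C_1,\dots,C_\tau)$. A product $Bx$ contributes the matrices $e_ix^T$, and a product $B^Tx$ contributes the matrices $xe_i^T$. So every matrix in $\mathcal W_\tau$ has rank at most $2q$. Write $C^\circ$ for $C$ with its diagonal set to zero.

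*Step 1: reading the exposed bits.* We maintain a set $J$ of indices, initially empty. Before answering measurement $\tau$, we apply the following rule for as long as possible. If there are a nonempty set $I$ disjoint from $J$ and a matrix $C\in\mathcal W_\tau$ such that
$$|C_{ii}|\ge1\text{ for all }i\in I,\qquad\|C^\circ\|_F^2\le\eta|I|,$$
then we read $b_i$ for $i\in I$ and add $I$ to $J$. Call the resulting set $J_\tau$.

We claim that $|J|\le16q\eta$ at all times. Let $C$ be the sum, with independent random signs, of the matrices used in the rule so far. Then $\mathrm E\|C^\circ\|_F^2\le\eta|J|$. For $i\in J$, flipping the sign of the matrix that introduced $i$ changes $C_{ii}$ by at least 2. So the number $m$ of indices $i\in J$ with $|C_{ii}|\ge1$ satisfies $\mathrm E\,m\ge|J|/2$.

Take the principal submatrix of $C$ on these $m$ indices, and divide each row by its diagonal entry. The standard inequality $\mathrm{trace}(K)^2\le\mathrm{rank}(K)\|K\|_F^2$ (compare [1]) gives $m^2\le2q(m+\|C^\circ\|_F^2)$. Taking expectations, $|J|^2/4\le2q(1+\eta)|J|$, which proves the claim.

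Now let $C\in\mathcal W_\tau$, and let $a_j$ be the $j$-th largest of the numbers $|C_{ii}|$ with $i\notin J_\tau$. If $a_j>0$, the rule does not apply to $C/a_j$, so $a_j^2<\|C^\circ\|_F^2/(\eta j)$. Summing over $j$ gives
$$\nu^2\sum_{i\notin J_\tau}C_{ii}^2\le\gamma^2\|C^\circ\|_F^2\qquad\text{for all }C\in\mathcal W_\tau.\tag{8}$$

*Step 2: a noisy copy of $b$.* Let $f_0$ and $f_1$ be the normal densities with variance $\nu^2$ and means 0 and 1. Their total variation distance $d$ is at most $1/(2\nu)$. At the start we generate a number $y_i$ for each $i$, independently. With probability $1-d$ we draw it from the density proportional to $\min(f_0,f_1)$. Otherwise we read $b_i$ and draw it from the density proportional to $f_{b_i}-\min(f_0,f_1)$.

This reads at most $N/(2\nu)$ bits in expectation, and $y=b+\nu g$ for a standard normal vector $g$. Let $\omega$ consist of $g$ followed by one auxiliary standard normal variable for each measurement.

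*Step 3: answering.* We answer measurement $\tau$ by
$$\langle C_\tau,\mathrm{diag}(b)\rangle+u_\tau^T\omega,\tag{9}$$
where the vector $u_\tau$ depends only on $C_1,\dots,C_\tau$ and satisfies

- (i) $u_\tau(i)=\nu(C_\tau)_{ii}$ for all $i\in\{1,\dots,N\}\setminus J_\tau$;
- (ii) $u_j^Tu_\tau=\gamma^2\langle C_j^\circ,C_\tau^\circ\rangle$ for all $j\le\tau$.

We can evaluate (9). By (i), an index $i\notin J_\tau$ contributes $(C_\tau)_{ii}y_i$. For $i\in J_\tau$ we know both $b_i$ and $g_i$.

To see that $u_\tau$ exists, consider the $\tau\times\tau$ matrix with entries
$$\gamma^2\langle C_j^\circ,C_l^\circ\rangle-\nu^2\sum_{i\notin J_\tau}(C_j)_{ii}(C_l)_{ii}.$$
It is positive semidefinite by (8). Call a coordinate *free* if it is auxiliary or belongs to $J_\tau$. The sets $J_j$ increase with $j$. So, by induction, the leading block of order $\tau-1$ is the Gram matrix of the free parts of $u_1,\dots,u_{\tau-1}$. A realization of the leading block of a positive semidefinite matrix extends to the whole matrix with one new dimension. Using the next auxiliary coordinate for this dimension defines the free part of $u_\tau$, and (i) defines the rest.

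The true answer is $\langle C_\tau,\mathrm{diag}(b)\rangle+\langle\gamma C_\tau^\circ,\Xi\rangle$. Thus, for fixed $b$, both the true and the simulated answers reveal adaptively chosen linear functionals of a standard normal vector. Given the earlier answers, the component of that vector in the span of the earlier functionals is fixed, and the orthogonal component is still standard normal. The law of the next answer therefore depends only on the earlier answers and on the Gram matrix of the functionals. By (ii) the two Gram matrices agree, so the two sequences of answers have the same law. □

We also need a way to enforce the bound on $\rho$. Suppose that a graph has $\sigma\le\sigma_0$, and add $T_0=\lceil\sigma_0/R\rceil$ disjoint triangles to it. A triangle has eigenvalues $2,-1,-1$. So for $R\ge2$ the new graph satisfies
$$\rho(G)\le\frac{\sigma_0+10T_0}{6T_0}\le\frac R6+\frac53\le R.\tag{10}$$

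PROOF (of Theorem 3). Let
$$N=\lfloor\kappa/432\rfloor,\qquad s=\lceil N^{4/3}\rceil,\qquad h=\min\{1/\epsilon,\sqrt N/2\},\qquad\gamma=1/(10\sqrt{\ln N}).$$
Take vertices $x_1,\dots,x_N$ and $y_1,\dots,y_N$. For $i\ne j$, join $x_i$ to $y_j$ with weight $3/2+\gamma\Xi_{ij}$. Join $x_i$ to $y_i$ with weight 1 if $b_i=1$. For each $i$, add $s$ new vertices, each joined to $x_i$ and to $y_i$ with weight 1. With probability at least $0.99$ all the weights lie in $[1,2]$.

In that event the edges between the $x_i$ and the $y_j$ form an adjacency matrix of Frobenius norm at most $3N$. The other edges form $N$ disjoint copies of $K_{2,s}$, whose Schatten 3-norm is $(2N)^{1/3}\sqrt{2s}\le3N$. Hence $\sigma\le216N^3$.

Add $T_0=\lceil216N^3/R\rceil$ disjoint triangles. The graph now has at most $\kappa^3$ vertices, and we pad it to $n$ with isolated vertices. By (10), $\rho(G)\le R$. Moreover,
$$\triangle(G)=T_0+s\sum_ib_i.$$
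The two terms of $\kappa$ ensure that $216N^{5/3}\le R/\epsilon^2$ and $432N^{7/6}\le R/\epsilon$. For either value of $h$ it follows that $216N^3/R\le sh/\epsilon$, and so $T_0\le2sh/\epsilon$.

Let the bits $b_i$ be independent, with common mean either $p=h^2/N$ or $p'=(h+20)^2/N$. For large $N$ we have $p'\le1/2$. By Chebyshev's inequality, with probability at least $0.96$ we have
$$\triangle(G)\le T:=T_0+s(h^2+5h)$$
in the first case, and
$$\triangle(G)\ge T':=T_0+s(h^2+35h)$$
in the second. Since
$$\epsilon(T+T')\le4sh+2sh+20sh<30sh=T'-T,$$
an estimate with relative error $\epsilon$ separates the two ranges.

Suppose that the algorithm uses at most $q$ products. We stop it after $q$ products on invalid inputs as well. In each of the two cases it identifies the mean with probability at least $2/3-0.05>0.6$. A product with $A$ can be computed from one product with $B=\mathrm{diag}(b)+\gamma\Xi$ and one with $B^T$. So Lemma 8 gives an equally successful test that reads at most $m=16q\eta+N/(2\nu)$ bits in expectation.

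The Kullback–Leibler divergence between the two laws of one bit is at most
$$\frac{(p'-p)^2}{p'(1-p')}\le8\left(\sqrt{p'}-\sqrt p\right)^2=\frac{3200}N.$$
By the chain rule, the divergence between the two laws of the test's transcript is at most $3200m/N$. Their total variation distance is at least $0.2$, so by Pinsker's inequality the divergence is at least $0.08$. Hence $m\ge N/40000$. With $\nu=40000$ we get $16q\eta\ge N/80000$. Since $\eta=O(\log^2N)$, the theorem follows. □

## 6. LOWER BOUNDS WITHOUT WEIGHTS

The proof of Theorem 3 needs Gaussian weights. For unweighted graphs we can show that polynomial dependence on both parameters is necessary, but only with smaller exponents.

**PROPOSITION 1.** *Consider algorithms that multiply by 0/1 vectors and return an $(\epsilon,1/3)$-approximation on all unweighted graphs with $\rho(G)\le R$. For $\epsilon=1/4$ they need $\Omega(R^{3/7}/\log R)$ products as $R\to\infty$. For $R=2$ they need $\Omega(\epsilon^{-3/4}/\log(1/\epsilon))$ products as $\epsilon\to0$. The hard graphs have $\mathrm{poly}(R/\epsilon)$ vertices.*

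PROOF. Alice holds $F\in\{0,1\}^{N\times N}$ and Bob holds $F'\in\{0,1\}^{N\times N}$. With public randomness and error $1/3$, each of the following tasks needs $\Omega(N^2)$ bits of communication:

- deciding whether $\langle F,F'\rangle=0$ [13];
- deciding whether the Hamming distance between $F$ and $F'$ is at least $N^2/2+N$ or at most $N^2/2-N$ [6].

Let $s=\lceil N^{4/3}\rceil$. Take disjoint sets $X_1,\dots,X_N,Z_1,\dots,Z_N$ of size $s$, and a further set $Y=\{y_1,\dots,y_N\}$. Join $X_i$ completely to $Z_i$. Join $y_j$ to all of $X_i$ if $F_{ij}=1$, and to all of $Z_i$ if $F'_{ij}=1$.

The complete bipartite parts have Schatten 3-norm $(2N)^{1/3}s$, and the remaining edges have Frobenius norm at most $2N\sqrt s$. So $\sigma\le CN^5$ for a constant $C$. After adding $T_0=\lceil CN^5/R\rceil$ disjoint triangles, we have $\rho(G)\le R$ by (10), and
$$\triangle(G)=T_0+s^2\langle F,F'\rangle.$$

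To multiply by $w$, Alice sends $Fw_Y$ and $F^T\bar w$, where $\bar w_i$ is the sum of $w$ over $X_i$. Bob sends the analogous vectors. Both then know $Aw$, at a cost of $O(N\log N)$ bits. So an algorithm whose output solves either task needs $\Omega(N/\log N)$ products.

For $\epsilon=1/4$, take $N=\lfloor(R/C)^{3/7}\rfloor$. Then $T_0\le s^2$, so a nonzero inner product at least doubles the count, and the estimate solves the first task.

For $R=2$, take $N=\lfloor c\epsilon^{-3/4}\rfloor$ with a small constant $c$. Then $\epsilon\triangle(G)=O(\epsilon N^5)\le s^2N/10$, so the estimate gives $\langle F,F'\rangle$ to within $N/10$. After exchanging their numbers of ones, the players can solve the second task. □

## 7. CONCLUSIONS

Products with an adjacency matrix carry more information about triangles than general trace estimators use. Our main contributions are:

- An algorithm that, given $\rho(G)\le R$, approximates the triangle count of an unweighted or $[1,2]$-weighted graph with $\tilde O(\min\{(R/\epsilon^2)^{3/5},(R/\epsilon)^{6/7}\}\log(1/\delta))$ products.
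- A lower bound for $[1,2]$-weighted graphs that matches up to logarithmic factors, for $R\ge2$ and constant $\delta$.

For unweighted graphs and 0/1 vectors the exact exponents remain open. The exponent of $R$ at $\epsilon=1/4$ lies between $3/7$ and $3/5$, and the exponent of $1/\epsilon$ at $R=2$ lies between $3/4$ and $6/7$.

## 8. REFERENCES

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

[2] S. Assadi, M. Kapralov, and S. Khanna. A simple sublinear-time algorithm for counting arbitrary subgraphs via edge sampling. In *ITCS*, 2019.

[3] H. Avron. Counting triangles in large graphs using randomized matrix trace estimation. In *KDD-LDMTA*, 2010.

[4] F. Becker, M. Matamala, N. Nisse, I. Rapaport, K. Suchan, and I. Todinca. Adding a referee to an interconnection network: What can(not) be computed in one round. In *IPDPS*, 2011.

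[5] C. Bekas, E. Kokiopoulou, and Y. Saad. An estimator for the diagonal of a matrix. *Applied Numerical Mathematics*, 57, 2007.

[6] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41(5), 2012.

[7] N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM Journal on Computing*, 14(1), 1985.

[8] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

[9] T. Eden, A. Levi, D. Ron, and C. Seshadhri. Approximately counting triangles in sublinear time. *SIAM Journal on Computing*, 46(5), 2017.

[10] E. N. Epperly, J. A. Tropp, and R. J. Webber. XTrace: Making the most of every sample in stochastic trace estimation. *SIAM Journal on Matrix Analysis and Applications*, 45(1), 2024.

[11] S. Ghosh, L. Horesh, V. Kalantzis, Y. Lu, T. Nowicki, and S. Ubaru. Counting triangles of graphs via randomized trace estimation with incomplete matrix-vector products. arXiv:2606.22629, 2026.

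[12] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3), 1948.

[13] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4), 1992.

[14] J. M. Klusowski and Y. Wu. Counting motifs with graph sampling. In *COLT*, 2018. arXiv:1802.07773.

[15] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021. Theorem numbers refer to arXiv:2010.09649.

[16] D. Persson, A. Cortinovis, and D. Kressner. Improved variants of the Hutch++ algorithm for trace estimation. *SIAM Journal on Matrix Analysis and Applications*, 43(3), 2022.

[17] M. O. Rabin. Probabilistic algorithms in finite fields. *SIAM Journal on Computing*, 9(2), 1980.

[18] C. Rashtchian, D. P. Woodruff, and H. Zhu. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. In *APPROX/RANDOM*, 2020.

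[19] T. Schank and D. Wagner. Approximating clustering coefficient and transitivity. *Journal of Graph Algorithms and Applications*, 9(2), 2005.

[20] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang. Querying a matrix through matrix-vector products. In *ICALP*, 2019.

[21] C. E. Tsourakakis. Fast counting of triangles in large real networks without counting: Algorithms and laws. In *ICDM*, 2008.
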